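# The Robustness Threshold of PGD Adversarial Training on Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mianjy and Arora analyzed adversarial training of two-layer Leaky ReLU networks on linearly separable data, with a fixed top layer and an $\ell_2$ projected gradient descent (PGD) attack started at the clean input. Their guarantee excludes only attacks that succeed by a normalized slack $\beta\ge 2(1-\alpha)\nu$, where $\alpha$ is the leak and $\nu$ is the attack budget. They asked whether the slack can be removed. We determine, up to absolute constants, when this is possible for their algorithm. For data with margin $\gamma>\nu$, the answer depends on

$$Q=\frac{(1-\alpha)^2\,\nu}{\alpha\,(\gamma-\nu)}.$$

If $Q\le 1/18$, the expected true robust error, averaged over $T$ iterates, is $O(T^{-1/2})$ for every width and initialization. The constant is exponential in the initial norm, and this is unavoidable. If $Q\ge83$, there is a 14-point distribution on which their slack is optimal up to a factor of 80. The failure occurs from small Gaussian initialization, at every large width and small step size. With high probability, after an initial phase and forever afterwards, almost all of the data is attackable while PGD finds no attack on it. As $\nu\to\gamma$, the robust radius in these examples tends to zero, whereas training without any attack attains radius $\alpha\gamma/18$.

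## 1 Introduction

Adversarial training [MMS+18] alternates between attacking a network and updating it on the attacked examples. The attack is usually a local search such as PGD. Training can therefore reduce its loss by removing adversarial examples, or by moving them to places that the search does not visit. A robustness guarantee has to rule out the second outcome.

Mianjy and Arora [MA23] gave an end-to-end analysis that includes the PGD loop. For two-layer Leaky ReLU networks on linearly separable data, they bound the probability that some perturbation produces a normalized margin below $-\beta$. The usual robust error corresponds to $\beta=0$. They obtain this case for linear networks and leave it open otherwise.

We show that the slack reflects an actual failure of the algorithm, and we locate the onset of that failure. Our contributions are the following.

1. For every leak, margin and budget with $Q\ge83$, we construct data on which PGD training produces and permanently maintains adversarial examples that PGD cannot find. This happens from small random initialization at large width and small step size. From a specified initialization, it happens at every iterate and for every admissible step size.
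2. For $Q\le1/18$, we prove that the same algorithm attains $\beta=0$. The worst-case threshold for true robustness is thus $\nu/(\gamma-\nu)\asymp\alpha/(1-\alpha)^2$, uniformly over $\alpha\in(0,1)$.
3. For every fixed $\alpha\in(0,1)$, we show that PGD training with a budget close to the margin can be less robust than standard training by an arbitrarily large factor.

**Notation.** Vector norms are Euclidean. For matrices with $m$ rows, we write $\langle U,V\rangle=\frac1m\sum_r u_r\cdot v_r$ and $\|U\|^2=\langle U,U\rangle$.

### 1.1 Related Work

**Linear models.** For linear predictors the best attack is explicit, and adversarial training is known to be robust under margin or noise assumptions [CRWP19, LXXZ20, ZFG21]. This agrees with our threshold, since $Q=0$ when $\alpha=1$.

**Non-linear models.** The analyses of wide networks in [GCL+19, ZPD+20] control the loss against the attack used in training, and [LT23] studies an idealized optimal attack. Lyu and Zhu [LZ22] characterize limit directions as KKT points for the margin on the generated examples. These results do not determine whether PGD keeps finding the adversarial examples that exist.

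**Failures of robustness.** Standard gradient flow can favor non-robust ReLU networks [VYS22], and adversarial training can hurt robust accuracy when samples are scarce [CHY23]. Gradient masking is well documented empirically [ACW18], and [TKP+18] identifies it as a degenerate solution of single-step adversarial training. Our example uses a fresh sample in every round and allows arbitrarily many attack steps. Training with exact attacks succeeds on it.

We borrow two techniques. The upper bound starts from the Perceptron argument of [BGMSS18, FCG21], which [MA23] also uses. The first phase of the lower bound uses early alignment of neurons [MBG18], together with the idea from [LLWA21] that a few added examples can steer this alignment.

Section 2 fixes the setting. Section 3 states the results and gives the construction, and Section 4 discusses what remains open. The appendix completes the proofs.

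## 2 Preliminaries

Let $\sigma(z)=\max\{\alpha z,z\}$ with $\alpha\in(0,1)$, and fix any value $\sigma'(0)\in[\alpha,1]$. The network is

$$f_U(x)=\frac1m\sum_{r=1}^m a_r\,\sigma(u_r\cdot x),\qquad a_r\in\{\pm1\},$$

and only $U$ is trained. This is a rescaling of the model in [MA23], which has top weights $\pm\kappa$ and hidden weights $W$. The correspondence is $U=\kappa mW$ and $\eta=\kappa^2m\,\eta_{\rm tr}$, and their $\beta$ is $\kappa\sqrt m$ times ours. In particular, decreasing $\kappa$ only changes the units of their slack.

**Assumption 2.1.** There is a unit vector $v_*$ such that $(x,y)\sim\mathcal D$ satisfies $\|x\|\le R$ and $y\,v_*\cdot x\ge\gamma>0$ almost surely.

Let $\ell(z)=\log(1+e^{-z})$, let $\ell_-(z)=-\ell(-z)$ be the reflected loss, and let $\Delta(x)$ be the closed ball of radius $\nu<\gamma$ around $x$.

**Algorithm 1 (PGD).** Starting from $\delta=x$, perform $T_{\rm atk}\ge1$ updates

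$$\delta\leftarrow\Pi_{\Delta(x)}\big(\delta+\eta_{\rm atk}\nabla_\delta\,\ell_-(yf_U(\delta))\big).$$

Return a visited point with the smallest value of $yf_U$.

**Algorithm 2 (Training).** In round $t$, draw $(x_t,y_t)\sim\mathcal D$, attack it to obtain $\delta_t$, and set

$$U_{t+1}=U_t+\eta q_t\Psi_t,$$

where

$$z_t=y_tf_{U_t}(\delta_t),\qquad q_t=-\ell'(z_t)=\frac1{1+e^{z_t}},\qquad \Psi_t=\big(y_ta_r\sigma'(u_{r,t}\cdot\delta_t)\,\delta_t\big)_{r\le m}.$$

We will use $\langle\Psi_t,U_t\rangle=z_t$ and $\|\Psi_t\|\le R+\nu$. Projection onto $\Delta(x)$ only rescales $x-\delta$, which gives the following fact.

**Cone property.** At each PGD iterate $\delta$, the vector $x-\delta$ is a nonnegative combination of the gradients of $yf_U$ at earlier iterates.

The true robust error at radius $\nu'$ and the $\beta$-robust error are

$$\operatorname{err}_{\nu'}(U)=\mathbb P\Big\{\min_{\|\delta-x\|\le\nu'}yf_U(\delta)\le0\Big\},\qquad \varepsilon_\beta(U)=\mathbb P\Big\{\min_{\delta\in\Delta(x)}yf_U(\delta)<-\beta\|U\|\Big\}.$$

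The main theorem of [MA23] assumes $\eta\le(R+\nu)^{-2}$, $\eta_{\rm atk}\le\|U_t\|^{-2}$ and $T_{\rm atk}\eta_{\rm atk}\ge8\nu^2/\epsilon'$. It states that, for any width and bounded initialization, some iterate has expected $\varepsilon_\beta$ at most $2\epsilon'$ when $\beta\ge2(1-\alpha)\nu$.

## 3 Main Results

Throughout, $Q=(1-\alpha)^2\nu/(\alpha(\gamma-\nu))$.

**Definition 3.1 (Masked examples).** Let $Q\ge83$. An example $(x,y)$ is *masked* by $U$ if all of the following hold.

- PGD visits only correctly classified points, whatever its step size and number of steps.
- Some $\delta\in\Delta(x)$ has $yf_U(\delta)<-\frac1{40}(1-\alpha)\nu\|U\|$.
- Some point within distance $9\nu/\sqrt{Q-2}$ of $x$ is misclassified.

**Theorem 3.2 (Failure above the threshold).** *Let $\alpha\in(0,1)$ and $0<\nu<\gamma$ satisfy $Q\ge83$, and let $\epsilon\in(0,1/2)$. There are constants $R,c_0,C_0>0$, a distribution on 14 labeled points in $\mathbb R^5$ satisfying Assumption 2.1, and a set $\mathcal T$ of examples of mass at least $1-\epsilon$, all depending only on $(\alpha,\nu,\gamma,\epsilon)$, with the following properties. Run Algorithm 2 with $T_{\rm atk}\eta_{\rm atk}\ge C_0/\|U_t\|$ in every round.*

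*(a) Let $m\ge C_0$. Draw uniform signs $a_r$ and weights $u_r\sim N(0,\varsigma^2I)$ independently, where $0<\varsigma\le c_0$, and let $0<\eta\le c_0\varsigma$. There is a deterministic $t_0\le C_0\varsigma/\eta$ such that, with probability at least $1-\epsilon$, every $U_t$ with $t\ge t_0$ masks all of $\mathcal T$. On the same event, the earlier iterates satisfy $|f_{U_t}|\le\epsilon$ within distance $\nu$ of the data.*

*(b) Let $m$ be a multiple of 4, with half of the signs positive. There is an initialization with $\|U_1\|\le C_0$ such that, for every $0<\eta\le(R+\nu)^{-2}$, with probability at least $1-\epsilon$, every $U_t$ with $t\ge1$ masks all of $\mathcal T$.*

The attack schedule of [MA23] is covered. With $\eta_{\rm atk}=\|U_t\|^{-2}$, it gives

$$T_{\rm atk}\eta_{\rm atk}\ge\max\{\|U_t\|^{-2},\,8\nu^2/\epsilon'\}\ge\nu\sqrt{8/\epsilon'}\,/\,\|U_t\|,$$

which meets our condition for every sufficiently small target error $\epsilon'$.

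**Theorem 3.3 (True robustness below the threshold).** *Under Assumption 2.1, take any width and signs, any $\|U_1\|\le\omega$, and $0<\eta\le(R+\nu)^{-2}$. Let $\Gamma=\alpha(\gamma-\nu)$. Suppose that one of the following holds.*

*(a) The attack is PGD with $T_{\rm atk}\eta_{\rm atk}\ge18\nu^2$, we have $Q\le1/18$, and $\nu'=\nu$.*

*(b) There is no attack, so $\nu=0$, and $\nu'=\alpha\gamma/18$.*

*(c) The attack minimizes $yf_U$ over $\Delta(x)$ exactly, and $\nu'=\nu$.*

*Then, for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\operatorname{err}_{\nu'}(U_t)\le15\,e^{6+3\nu'\omega}\sqrt{\frac{1+\omega\Gamma}{\eta\,\Gamma^2\,T}}.$$

Part (a) is the counterpart of Theorem 3.2. Parts (b) and (c) serve as baselines.

**How far the slack can be reduced.** When $Q\le1/18$ and $\nu\omega=O(1)$, the slack can be removed with the same order of training rounds as in [MA23]. When $Q\ge83$, their guarantee becomes false if $2(1-\alpha)\nu$ is replaced by $(1-\alpha)\nu/40$. Selecting the best iterate does not help, by Theorem 3.2(b). Drawing the signs at random does not help either, since at $m=4$ the required signs occur with probability $1/16$.

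**PGD can reduce robustness.** Fix $\alpha$ and $\gamma$, and let $\nu\uparrow\gamma$. On the corresponding distributions, PGD training leaves mass $1-\epsilon$ with robust radius at most $9\nu/\sqrt{Q-2}\to0$. With the same data, initialization and step size, standard training has vanishing average error at radius $\alpha\gamma/18$. Training with exact attacks has vanishing average error at radius $\nu$.

**Dependence on the initial norm.** The iteration bound of [MA23] is linear in $\omega$. Without the slack, exponential dependence is necessary, however small $Q$ is.

**Proposition 3.4.** *For every $\alpha\in(0,1)$ and $0<\nu<\gamma$, there are a four-point distribution satisfying Assumption 2.1 and a constant $c_1>0$ with the following property. For every $\omega>0$, some width-four initialization with $\|U_1\|=\omega$ gives $\operatorname{err}_\nu(U_t)=1$ for all $t\le c_1\omega\,e^{(1-\alpha)\nu\omega/19}$. This holds for every PGD schedule and every $\eta\le(R+\nu)^{-2}$.*

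### 3.1 Construction and Proof Sketch

Most of the mass lies on four *targets*. Every neuron has negative preactivation on the PGD path from a target, so PGD sees only a linear function there. A perturbation orthogonal to that path activates a large neuron and flips the label. Four rare *stabilizers* make the large neuron components grow in proportion to the rest of the network. Six *primers* create this configuration from random initialization.

**The reference network.** Let $e,e',b,\xi_+,\xi_-$ be an orthonormal basis of $\mathbb R^5$, and set

$$K=\sqrt{Q-2}\ge9,\qquad\tau=\frac K{1-\alpha},\qquad k=\frac{1-\alpha}{2(1+\alpha)},\qquad\rho^2=1+k^2+\tau^2.$$

There are four neuron *types* $j=(a,s)\in\{\pm1\}^2$. Write $a_j=a$, and define

$$w_j=kb+s\tau\xi_a,\qquad u_j^*=ae+w_j,\qquad f^*(x)=\frac14\sum_ja_j\sigma(u_j^*\cdot x).$$

Each $u_j^*$ has norm $\rho$. Since $(1-\alpha)^2\rho^2\le K^2+5/4<Q$, we have $\nu/(\alpha\rho^2)>\gamma-\nu$. We can therefore choose a unit vector $v_*$ and a vector $h$, both in $\operatorname{span}(e,e')$, with

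$$v_*\cdot e=\frac{\gamma}{\nu+\nu/(\alpha\rho^2)}\in(0,1),\qquad h\cdot e=1,\qquad h\cdot v_*=0.$$

Put $c=(e+(\rho^2-1)h)/\rho^2$ and $A=(1-\alpha)(\rho^2-1)/(3+\alpha)$.

**The data.** Each example $i$ has a label $y$, a reference vector $d_i$, an input $x_i$ and a weight $\pi_i$. In the table, $y$ and $s$ range over $\{\pm1\}$, and $L_1,L_2$ are large constants.

| Examples | $d_i$ | $x_i$ | $\pi_i$ |
|---|---|---|---|
| 4 targets | $y\frac\nu\alpha c-\frac{\nu/\alpha+2\nu}{k}b+s\frac{2\nu/\alpha+\nu}{\tau}\xi_{-y}$ | $d_i+y\nu e$ | $\frac14$ |
| 4 stabilizers | $-w_{(y,s)}-yAh$ | $L_1d_i+y\sqrt{L_1}\,v_*$ | $\frac{\nu}{(1-\alpha)\rho^2L_1}$ |
| 2 primers | $\frac{2ye+b}{(1+\alpha)(1+k^2)}$ | $L_2d_i+y\gamma v_*$ | $\frac{1+k^2}{2\rho^2}$ |
| 4 primers | $\frac{4s}{K}\xi_y$ | $L_2d_i+y\gamma v_*$ | $\frac{\tau^2}{4\rho^2}$ |

The targets and stabilizers form group 1, of total mass $1-\epsilon/2$. The primers form group 2, of total mass $\epsilon/2$. Within each group, probabilities are proportional to the weights. The set $\mathcal T$ consists of the targets, and has mass at least $1-\epsilon$ for large $L_1$. Every example satisfies $y_iv_*\cdot x_i\ge\gamma$ once $L_1\ge\gamma^2$.

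**Constants.** In the lower bound, $O(\cdot)$ hides factors depending only on $(\alpha,\nu,\gamma,\epsilon)$. We choose, in this order, a sufficiently small $\theta$, a sufficiently large $L_1$, a sufficiently small $\phi\le\theta^8$, and a sufficiently large $L_2\ge L_1$. The constants $c_0,C_0,C_1$ are chosen last.

A *typing* assigns some of the neurons $r$ a type $j(r)=(a_r,s_r)$, so that each type contains a fraction within $\phi$ of $1/4$ of all neurons. At most a $4\phi$ fraction is then untyped. Let $U^*$ have row $u^*_{j(r)}$ at each typed neuron and zero elsewhere, so that $\|U^*\|\le\rho$. We say that $U$ is *$\iota$-close at scale $\lambda>0$* if

$$\|U-\lambda U^*\|\le\iota\lambda\qquad\text{and}\qquad\|u_r-\lambda u^*_{j(r)}\|\le\iota\lambda\quad\text{for every typed }r.$$

The proof has three steps.

**Lemma 3.5 (Masking).** *If $U$ is $5\rho\theta$-close at scale $\lambda$, then it masks every target. Moreover, every PGD iterate from a target has margin at least $\lambda\nu/2$.*

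**Lemma 3.6 (Persistence).** *Use the attack schedule of Theorem 3.2. Suppose that an iterate is $\theta^3$-close at a scale $\lambda_0\ge C_1\eta$. With conditional probability at least $1-\epsilon/2$, it and every later iterate are $5\rho\theta$-close at some scale.*

**Lemma 3.7 (Entry).** *In the setting of Theorem 3.2(a), there is a deterministic $t_0\le C_0\varsigma/\eta$ such that the following holds with probability at least $1-\epsilon/2$. For a typing determined by the history up to $t_0$, the iterate $U_{t_0}$ is $\theta^3$-close at a scale $\lambda_0\ge\varsigma$. Up to time $t_0$, we have $|f_{U_t}|\le\epsilon$ within distance $\nu$ of the data.*

Persistence is the main step. The weights $\pi_i$ are chosen so that, in each group, the average gradient at the PGD outputs points approximately along $U^*$. The logistic loss reweights examples in favor of smaller margins, and this can only reduce the average margin. As a result, $\|U_t\|$ cannot grow appreciably faster than the component of $U_t$ along $U^*$.

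*Proof of Theorem 3.2.* For (a), take $c_0\le1/C_1$ and apply Lemmas 3.7, 3.6 and 3.5 in turn. For (b), give each type exactly $m/4$ neurons, set $U_1=C_1(R+\nu)^{-2}U^*$, and apply Lemmas 3.6 and 3.5. ∎

## 4 Discussion

For the algorithm of [MA23], the single quantity $Q$ determines, up to constants, whether true robustness can be guaranteed. Two limitations suggest further work.

**Constants and scales.** We do not settle the range $1/18<Q<83$. The radius $R$ in our example is large compared with $\gamma$, and the threshold may change under a prescribed bound on $R/\gamma$. Theorem 3.2(a) also makes no claim about robustness before $t_0$, while the network output is still almost zero.

**Other attacks.** The lower bound uses the fact that Algorithm 1 starts at the clean input. It does not cover random restarts or a trained top layer.

## A Appendix

### A.1 Identities for the construction

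Define the *nominal slope* $n_{ij}$ to be $1$ if $u_j^*\cdot d_i>0$, and $\alpha$ otherwise.

**Targets.** Fix the target $(y,s)$, and consider the segment $d_i+yte$ for $0\le t\le\nu$, which joins $d_i$ to $x_i$. Since $c\cdot e=1$, the preactivation on this segment is $t-2\nu$ for the types $(y,\pm1)$. It is $-t-\nu$ for the type $(-y,s)$, and smaller for $(-y,-s)$. Also $\frac14\sum_ja_ju_j^*=e$. Hence, on the segment,

$$u_j^*\cdot\delta\le-\nu\quad\text{for all }j,\qquad yf^*(\delta)=\alpha y\,e\cdot\delta\ge\nu.\tag{1}$$

At $x_i+\nu's\xi_{-y}$ with $\nu'\ge0$, the type $(-y,s)$ has preactivation $\tau\nu'-2\nu$, and the others remain negative. Therefore

$$yf^*(x_i+\nu's\xi_{-y})=(1+\alpha)\nu-\frac{1-\alpha}4(\tau\nu'-2\nu)_+\le2\nu-\frac{K\nu'}4.\tag{2}$$

For each type $j=(a,s)$, the $b$ and $\xi$ components cancel in the average over targets, giving

$$\frac14\sum_{\rm targets}y_ia\,n_{ij}d_i=a\nu c.$$

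**Stabilizers.** For the stabilizer $(y,s)$,

$$u_j^*\cdot d_i=\begin{cases}-k^2-\tau^2-A,&j=(y,s),\\ \tau^2-k^2-A,&j=(y,-s),\\ A-k^2,&j=(-y,\pm1).\end{cases}$$

We have $k\le1/2$, $\tau\ge9$ and $K^2/4\le A\le(k^2+\tau^2)/3$. So the first value is negative and the others are positive. It follows that

$$4yf^*(d_i)=(1-\alpha)(k^2+\tau^2)-(3+\alpha)A=0.$$

Thus $g_i=\frac14\sum_ja_jn_{ij}u_j^*$ satisfies

$$g_i\cdot d_i=0,\qquad g_i\cdot v_*=\frac{3+\alpha}4\,e\cdot v_*>0.\tag{3}$$

Summing over stabilizers gives $\sum_iy_id_i=-4Ah$. Hence, for $j=(a,s)$,

$$\sum_{\rm stabilizers}y_ia\,n_{ij}d_i=-4aAh+(1-\alpha)(w_j+aAh)=(1-\alpha)\big(w_j-a(\rho^2-1)h\big).$$

Adding the target contribution cancels $h$:

$$\sum_{\rm targets}\pi_iy_ia_jn_{ij}d_i+L_1\sum_{\rm stabilizers}\pi_iy_ia_jn_{ij}d_i=\frac\nu{\rho^2}u_j^*.\tag{4}$$

**Primers.** Their weights sum to one. For the first two primers, $u^*_{(a,s)}\cdot(2ye+b)=2ay+k$ is positive when $a=y$ and negative otherwise. For the other four, $u_j^*\cdot d_i$ is $\pm4/(1-\alpha)$ when $a_j=y_i$ and zero when $a_j=-y_i$. Using $1-\alpha=2(1+\alpha)k$, we obtain

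$$y_if^*(d_i)=1,\qquad\sum_{\rm primers}\pi_iy_ia_jn_{ij}d_i=\frac{ae+kb}{\rho^2}+\frac{s\tau\xi_a}{\rho^2}=\frac{u_j^*}{\rho^2}.\tag{5}$$

The two summands come from the first two primers and the last four, respectively.

**Slopes near the reference network.** Let $U$ be $5\rho\theta$-close. For $\delta\in\Delta(x_i)$, a stabilizer has $\delta/L_1=d_i+O(L_1^{-1/2})$, and a primer has $\delta/L_2=d_i+O(L_2^{-1})$. Our choice of constants therefore gives the following.

**(S)** On these balls, a neuron of type $j$ has slope $n_{ij}$ whenever $u_j^*\cdot d_i\ne0$. The case $u_j^*\cdot d_i=0$ occurs only for primers, and only when $y_ia_j=-1$.

Finally, Cauchy–Schwarz bounds the contribution of the untyped neurons:

$$\frac1m\sum_{r\ \rm untyped}\|u_r\|\le2\sqrt\phi\,\|U\|.\tag{6}$$

### A.2 Proof of Lemma 3.5

Fix a target $(x_i,y)$. Closeness gives $\|U\|=\lambda(\rho+O(\theta))$, and $f_U=\lambda(f^*+O(\theta))$ on $\Delta(x_i)$. Define

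$$g=\frac{\alpha y}m\sum_{r\ \rm typed}a_ru_r=\alpha\lambda\,(ye+O(\theta)).$$

Let $\mathcal C$ be the convex cone generated by the ball of radius $2\sqrt\phi\|U\|$ around $g$. Its half-angle is $O(\sqrt\phi)$.

Every $\delta\in\Delta(x_i)$ with $x_i-\delta\in\mathcal C$ is within $O(\theta)$ of the segment in (1). All typed neurons therefore have negative preactivation at $\delta$. By (6),

$$\|\nabla(yf_U)(\delta)-g\|\le2\sqrt\phi\|U\|,\qquad yf_U(\delta)=g\cdot\delta+O(\sqrt\phi)\|U\|.\tag{7}$$

In particular, the gradient lies in $\mathcal C$. By the cone property and induction, every PGD iterate satisfies $x_i-\delta\in\mathcal C$. By (1), its margin is at least $\lambda(\nu-O(\theta))\ge\lambda\nu/2$.

Taking $\nu'=9\nu/K$ in (2) gives a point with margin at most $\lambda(-\nu/4+O(\theta))<0$. Taking $\nu'=\nu$ gives a point with

$$\frac{yf_U(\delta)}{\|U\|}\le-(1-\alpha)\nu\,\frac{K/4-2}{\sqrt{K^2+5/4}}+O(\theta).$$

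The fraction increases with $K$ and exceeds $1/37$ at $K=9$. For small $\theta$, all three conditions of Definition 3.1 follow. ∎

### A.3 Proof of Lemma 3.6

Define

$$H(U)=\langle U,U^*\rangle/\rho,\qquad\Phi(U)=\|U\|-(1+\theta^2)H(U).$$

Note that $H(U)\le\|U\|$. Let $\mathcal R$ be the set of $U$ such that $H>0$, $\Phi\le0$, and any two neurons of the same type are within distance $\theta H$.

For $U\in\mathcal R$ and $\lambda=H/\rho$,

$$\|U-\lambda U^*\|^2\le\|U\|^2-H^2\le3\theta^2H^2.$$

Each type $j$ contains at least $m/5$ neurons, so one of them is within $4\theta H$ of $\lambda u_j^*$. All of them are then within $5\theta H$. Thus every $U\in\mathcal R$ is $5\rho\theta$-close, and it suffices to show that training stays in $\mathcal R$.

At the starting iterate, the value of $H$ is $H_0=\rho\lambda_0(1+O(\theta^3))$, and $\|U\|=\rho\lambda_0(1+O(\theta^3))$. Hence $\Phi\le-\theta^2H_0/2$, and each type has diameter at most $\theta H_0/2$.

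**Step 1: two estimates inside $\mathcal R$.** Fix $U\in\mathcal R$. Let $\delta_i,z_i,q_i,\Psi_i$ be the quantities in Algorithm 2 when example $i$ is drawn. Set $\mu_1=\nu$ and $\mu_2=L_2\ge\nu$. We claim that, for each group $G\in\{1,2\}$,

$$\langle\Psi_i,U^*\rangle\ge(1-\theta^2/4)\mu_G\quad\text{for every }i\text{ in group }G,\tag{8}$$

$$\mathbb E[z_i\mid G]\le(1+\theta^2/4)\,\mu_G\|U\|/\rho.\tag{9}$$

For a target, all typed slopes at $\delta_i$ equal $\alpha$, by Section A.2. Also $ye\cdot\delta_i\ge\nu/\alpha$. Hence $\langle\Psi_i,U^*\rangle\ge\nu-O(\phi)$. For a stabilizer, (S) and (3) give

$$\langle\Psi_i,U^*\rangle\ge\sqrt{L_1}\,g_i\cdot v_*-O(1+\phi L_1)\ge\nu.$$

For a primer, (S) and (5) give $\langle\Psi_i,U^*\rangle=L_2(1+O(\phi+L_2^{-1}))$. The undetermined slopes do not affect the leading term, because they multiply $u_j^*\cdot d_i=0$. This proves (8).

To prove (9), define

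$$N_i=\frac1m\sum_{r\ \rm typed}y_ia_rn_{i,j(r)}\,u_r\cdot d_i.$$

On a target, all PGD margins are positive, so $|\ell_-'|\ge1/2$. By (7), each update advances by at least $\eta_{\rm atk}\|g\|/4$ in the direction $-g$, until the boundary of $\Delta(x_i)$ is reached. Since $\|g\|\ge\alpha\|U\|/(2\rho)$, the attack reaches the boundary when $C_0$ is large. That iterate is within $O(\sqrt\phi)$ of $x_i-\nu g/\|g\|$. PGD returns its best iterate, and $g\cdot x_i-\nu\|g\|\le g\cdot d_i=N_i$. Therefore

$$z_i\le N_i+O(\sqrt\phi)\|U\|.$$

On the other examples, every typed neuron satisfies

$$y_ia_r\sigma(u_r\cdot\delta_i)\le y_ia_rn_{i,j(r)}\,u_r\cdot\delta_i.$$

Indeed, (S) gives equality except possibly when $y_ia_r=-1$ and $n_{i,j(r)}=\alpha$. In that case the inequality follows from $\sigma(z)\ge\alpha z$. Together with (6), this yields

$$z_i/L_1\le N_i+O(L_1^{-1/2}+\sqrt\phi)\|U\|\quad\text{for stabilizers},$$

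$$z_i/L_2\le N_i+O(L_2^{-1}+\sqrt\phi)\|U\|\quad\text{for primers}.$$

Now sum with the weights $\pi_i$. By (4) and (5),

$$\sum_{i\text{ in group }G}\pi_iz_i\le\mu_G\Big(\frac{\langle U,U^*\rangle}{\rho^2}+O(L_1^{-1/2}+\sqrt\phi)\|U\|\Big).$$

The weights in each group sum to at least one, and $\langle U,U^*\rangle\le\rho\|U\|$. This proves (9).

**Step 2: neurons of the same type stay together.** Write $\bar R=R+\nu$. By (8), each update from $\mathcal R$ increases $H$ by at least $\eta q_t\nu/(2\rho)$.

Let $D$ be the difference between two neurons of the same type. It changes only when their slopes differ, and then $y_ta_r=-1$ by (S). Since $\sigma'$ is nondecreasing, the increment has nonpositive inner product with $D$. So $\|D\|^2$ increases by at most $\eta^2q_t\bar R^2$. Up to and including the first exit from $\mathcal R$,

$$\|D_t\|^2\le\frac{\theta^2H_0^2}4+\frac{2\rho\eta\bar R^2}{\nu}H(U_t)\le\theta^2H(U_t)^2,$$

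provided $C_1$ is large. An exit is therefore possible only through $\Phi>0$.

**Step 3: $\Phi$ stays nonpositive.** Let $Y$ be the increment of $\Phi$ in one update from $U\in\mathcal R$. We have

$$\|U+\eta q_i\Psi_i\|\le\|U\|+\frac{\eta q_iz_i}{\|U\|}+\frac{\eta^2q_i\bar R^2}{2\|U\|}.$$

Because $q_i$ is a decreasing function of $z_i$, Chebyshev's association inequality gives

$$\mathbb E[q_iz_i\mid G]\le\mathbb E[q_i\mid G]\;\mathbb E[z_i\mid G].$$

Also $(1+\theta^2)(1-\theta^2/4)-(1+\theta^2/4)\ge\theta^2/4$. Combining these facts with (8), (9) and $\|U\|\ge H_0$, we get, for large $C_1$,

$$\mathbb E[Y\mid G]\le\eta\,\mathbb E[q_i\mid G]\Big(-\frac{\theta^2\mu_G}{4\rho}+\frac{\eta\bar R^2}{2H_0}\Big)\le-\frac{\theta^2\nu}{8\rho}\,\eta\,\mathbb E[q_i\mid G].$$

Moreover, $|Y|\le3\bar R\eta q_i$. Set $\chi=\theta^2\nu/(72\rho\bar R^2\eta)$, so that $|\chi Y|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$, together with $q_i^2\le q_i$, gives $\mathbb Ee^{\chi Y}\le1$.

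Thus $e^{\chi\Phi(U_t)}$, stopped at the first exit from $\mathcal R$, is a nonnegative supermartingale. By the maximal inequality, the probability of ever exiting is at most $e^{-\chi\theta^2H_0/2}$. This is at most $\epsilon/2$ when $C_1$ is large. ∎

### A.4 Proof of Lemma 3.7

This proof uses only that each attack lies in $\Delta(x)$.

Choose $B\ge1$ so that, except with probability $\epsilon\phi/32$, an initial neuron satisfies

$$\|u_{r,1}\|\le B\varsigma,\qquad|u_{r,1}\cdot\xi_{a_r}|\ge\varsigma/B.\tag{10}$$

Let $\iota$ be a sufficiently small multiple of $1/B$. Both constants are fixed before $L_2$. Define

$$\tilde\eta=\frac{\eta\epsilon L_2}4,\qquad n=\Big\lceil\frac{\rho^2B\varsigma}{\theta^4\tilde\eta}\Big\rceil,\qquad t_0=n+1,\qquad\lambda_0=\frac{n\tilde\eta}{\rho^2}.$$

For small $c_0$ we have $\tilde\eta\le\iota\varsigma$, and so $B\varsigma/\theta^4\le\lambda_0\le2B\varsigma/\theta^4$. For large $C_0$ we have $t_0\le C_0\varsigma/\eta$.

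Every update moves each neuron by $O(\tilde\eta)$, so its total movement up to $t_0$ is $O(\lambda_0)$. For large $m$, we have $\|U_1\|\le3\varsigma$ except with probability $\epsilon/8$. On this event, up to time $t_0$, we have $|f_{U_t}|=O(\lambda_0L_2)\le\epsilon$ on all the balls, provided $c_0$ is small. Consequently $q_t=1/2+O(\lambda_0L_2)$, whichever example is drawn.

**The motion of one neuron.** Fix a neuron and write $u_t=u_{r,t}$, $a=a_r$ and $s=\operatorname{sign}(u_1\cdot\xi_a)$. Its conditional mean increment is

$$\tilde\eta\big(V_t+O(L_1/L_2+\lambda_0L_2)\big),\qquad V_t=\sum_{\rm primers}\pi_iy_ia\,\sigma'(u_t\cdot\delta_{i,t})\,d_i,$$

where $\delta_{i,t}$ is the attack on primer $i$ against $U_t$.

By Doob's inequality, the martingale part of the motion has expected maximal squared norm $O(n\tilde\eta^2)=O(\lambda_0\tilde\eta)$. For small $\eta/\varsigma$, its norm therefore stays below $\iota\varsigma/4$, except with probability $\epsilon\phi/32$. Call the neuron *good* if this bound and (10) both hold.

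Take $L_2$ large and then $c_0$ small. A good neuron then satisfies

$$\Big\|u_{t'}-u_t-\tilde\eta\sum_{t\le l<t'}V_l\Big\|\le\iota\varsigma\qquad(1\le t\le t'\le t_0).\tag{11}$$

We also have $\|u_t\|=O(\lambda_0)$ and $\delta_{i,t}/L_2=d_i+O(1/L_2)$. Hence $u_t\cdot\delta_{i,t}$ has the sign of $u_t\cdot d_i$ whenever $|u_t\cdot d_i|>\iota\varsigma$.

The vector $V_t$ has no $e'$ component. We treat its other components separately.

- **The $(e,b)$ component.** This is a combination of $2ae+b$ and $2ae-b$ with coefficients at least $\alpha/(2(1+\alpha)\rho^2)$. These two vectors have inner product $3>0$. By (10) and (11), after $O(B\varsigma/\tilde\eta)$ rounds, the inner products of $u_t$ with both vectors are, and remain, large enough to fix the slopes. From then on, this component of $V_t$ equals $(ae+kb)/\rho^2$.

- **The $\xi_a$ component.** Let $X_t=4s\,u_t\cdot\xi_a/K$. While $X_t>\iota\varsigma$, this component equals $s\tau\xi_a/\rho^2$. By (10), (11) and induction, $X_t\ge4\varsigma/(KB)-O(\iota\varsigma)>\iota\varsigma$ throughout.

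- **The $\xi_{-a}$ component.** Let $X'_t=4u_t\cdot\xi_{-a}/K$. Whenever $|X'_t|>\iota\varsigma$, this component has sign opposite to $X'_t$. Apply (11) from the start of each excursion above $\iota\varsigma$ or below $-\iota\varsigma$. This gives $|X'_t|=O(B\varsigma)$ throughout.

Summing the increments, every good neuron satisfies

$$\|u_{t_0}-\lambda_0u^*_{(a,s)}\|=O(B\varsigma)=O(\theta^4\lambda_0).$$

**The typing.** Give each good neuron its type $(a,s)$, and leave the others untyped. By Markov's inequality, at most a $\phi/2$ fraction is untyped, except with probability $\epsilon/8$. The initial pairs $(a,s)$ are independent and uniform. For large $m$, all four frequencies are within $\phi/2$ of $1/4$, except with probability $\epsilon/8$. On these events we have a valid typing, and

$$\|U_{t_0}-\lambda_0U^*\|\le O(\theta^4\lambda_0)+3\varsigma+O(\sqrt\phi\,\lambda_0)\le\theta^3\lambda_0.$$

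The total failure probability is at most $3\epsilon/8$. ∎

### A.5 Proof of Theorem 3.3

Write $\bar u=\frac1m\sum_ra_ru_r$. We first show that the error of PGD is quadratic in the nonlinear part of the network.

**Lemma A.1.** *Suppose that $T_{\rm atk}\eta_{\rm atk}\ge18\nu^2$ and $\min_{\Delta(x)}yf_U\le0$. Then the margin $z$ returned by PGD satisfies*

$$z\le1+\frac{3\nu(1-\alpha)^2\|U\|^2}{\|\bar u\|+(1-\alpha)\|U\|},$$

*where the fraction is zero if $U=0$.*

*Proof.* We may assume $z>0$, so that $|\ell_-'|\ge1/2$ at all iterates. Since $\sigma(t)=\frac{1+\alpha}2t+\frac{1-\alpha}2|t|$, we can write

$$F(\delta):=yf_U(\delta)=g\cdot\delta+\psi(\delta),\qquad g=\frac{1+\alpha}2\,y\bar u,$$

where $\psi$ is Lipschitz with constant $\Lambda=(1-\alpha)\|U\|/2$. Every gradient used by PGD is within $\Lambda$ of $g$. Put $G=\|g\|\ge\|\bar u\|/2$. It suffices to prove

$$z\le\max\{1,\;6\nu\Lambda^2/(G+\Lambda)\}.$$

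In all cases, $z\le F(x)\le\nu(G+\Lambda)$.

*Case 1: $\Lambda\ge0.8G$.* Then $G+\Lambda\le2.25\Lambda$, and the claim follows because $2.25^2<6$.

*Case 2: $\Lambda<0.8G$ and no iterate reaches the boundary.* Each step advances by at least $\eta_{\rm atk}G/10$ in the direction $-g$. Hence $G\le10\nu/(T_{\rm atk}\eta_{\rm atk})$, and $z\le1.8\nu G\le1$.

*Case 3: $\Lambda<0.8G$ and some iterate reaches the boundary.* Let $\delta^\circ=x-\nu g/G$. For $\delta\in\Delta(x)$, put $w=\nu-g\cdot(x-\delta)/G\ge0$. Then $\|\delta-\delta^\circ\|^2\le2\nu w$, and so

$$|F(\delta)-F(\delta^\circ)-Gw|\le\Lambda\sqrt{2\nu w}.$$

Minimizing over $w$ gives $0\ge\min F\ge F(\delta^\circ)-\nu\Lambda^2/(2G)$.

At the boundary iterate, the cone property bounds the angle between $x-\delta$ and $g$ by $\arcsin(\Lambda/G)$. Thus $w\le\nu\Lambda^2/G^2$ there, and

$$z\le\Big(\frac12+1+\sqrt2\Big)\frac{\nu\Lambda^2}G\le\frac{6\nu\Lambda^2}{G+\Lambda}.\qquad∎$$

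We now prove the theorem. In each of its three cases, there is a $p\in(0,1]$ with $p^2\nu'\le\Gamma/18$ such that, whenever the drawn example counts towards $\operatorname{err}_{\nu'}(U_t)$,

$$z_t\le1+\frac{3\nu'p^2\|U_t\|^2}{\|\bar u_t\|+p\|U_t\|}.\tag{12}$$

In case (a), use Lemma A.1 with $p=1-\alpha$. In case (b), use $p=1$, together with $z_t\le\nu'\|U_t\|$ and $\|\bar u_t\|\le\|U_t\|$. In case (c), $z_t\le0$, so any sufficiently small $p$ works.

**Growth of the weights.** Let $S_t=\sum_{l<t}q_l$. Each update increases $\bar u\cdot v_*$ by at least $\eta q_t\Gamma$. Therefore

$$\|\bar u_t\|+\omega\ge\eta\Gamma S_t.\tag{13}$$

Since $z_t\le\log(1/q_t)$, each update increases $\|U\|^2$ by at most $\eta q_t(1+2\log(1/q_t))$. Jensen's inequality gives, for $t\le T+1$,

$$\|U_t\|^2\le\omega^2+\eta S_t\big(1+2\log(T/S_t)\big),\tag{14}$$

where the last term is zero if $S_t=0$.

For $t\le T$, put $J_t=1+2\log(T/(S_t+1))\ge1$ and $\omega_1=\sqrt{\omega^2+2\eta}$. Since $S\log(1+1/S)\le1$, (14) implies

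$$p^2\|U_t\|^2\le X^2:=\omega_1^2+p^2\eta S_tJ_t.$$

The function $x^2/(\|\bar u_t\|+x)$ is increasing for $x>0$, and $X\ge\omega_1$. Using (13),

$$\frac{p^2\|U_t\|^2}{\|\bar u_t\|+p\|U_t\|}\le\frac{X^2}{\|\bar u_t\|+\omega_1}\le\omega_1+\frac{p^2J_t}\Gamma.$$

Since $\nu'\sqrt\eta\le1$, the right side of (12) is at most

$$1+3\nu'\omega+3\sqrt2+\frac{J_t}6\le6+3\nu'\omega+\frac13\log\frac T{S_t+1}.$$

**Robust errors force updates.** For $Z\ge0$, the inequality $z_t\le Z$ implies $q_t\ge e^{-Z}/2$. Hence

$$\mathbb E[q_t\mid\text{past}]\ge\frac12e^{-6-3\nu'\omega}\Big(\frac{S_t+1}T\Big)^{1/3}\operatorname{err}_{\nu'}(U_t).$$

Furthermore,

$$\sum_{t\le T}q_t(S_t+1)^{-1/3}\le\sum_{t\le T}q_tS_{t+1}^{-1/3}\le\frac32S_{T+1}^{2/3}.$$

Writing $\bar q=S_{T+1}/T\in(0,1)$, we conclude that

$$\frac1T\sum_{t\le T}\mathbb E\operatorname{err}_{\nu'}(U_t)\le3e^{6+3\nu'\omega}\,\mathbb E\,\bar q^{\,2/3}.\tag{15}$$

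Finally, (13), (14) and the inequality $1+2\log(1/\bar q)\le6\bar q^{\,-1/3}$ give

$$\eta\Gamma T\bar q\le2\omega+\sqrt{6\eta T}\,\bar q^{\,1/3}.$$

So either $\bar q\le4\omega/(\eta\Gamma T)$ or $\bar q^{\,2/3}\le2\sqrt6/(\Gamma\sqrt{\eta T})$. In the first case, use $\bar q^{\,2/3}\le\bar q^{\,1/2}$. In both cases,

$$\bar q^{\,2/3}\le5\sqrt{\frac{1+\omega\Gamma}{\eta\Gamma^2T}}.$$

Substituting into (15) completes the proof. ∎

### A.6 Proof of Proposition 3.4

Use the reference network with $K=9$. Take the uniform distribution on the four targets, with $c$ replaced by $e+(\alpha\gamma/\nu)e'$. These points have margin $\gamma$ with respect to $e'$.

Equations (1) and (2), and the proof of Lemma 3.5, use only $K\ge9$, $c\cdot e=1$ and $c\in\operatorname{span}(e,e')$. They therefore remain valid, with a misclassified point at distance $9\nu/K=\nu$.

Take one neuron of each type and set $U_1=\lambda U^*$, where $\lambda=\omega/\rho$. While $\|U_t-U_1\|\le\theta\lambda$, the iterate is $2\theta$-close at scale $\lambda$. Every target is then attackable, while every PGD margin is at least $\lambda\nu/2$. Each update from such an iterate has norm at most $e^{-\lambda\nu/2}/(R+\nu)$.

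It follows that $\operatorname{err}_\nu(U_t)=1$ for all $t\le\theta\lambda(R+\nu)e^{\lambda\nu/2}$. Since $2\rho\le19/(1-\alpha)$, the proposition holds with $c_1=\theta(R+\nu)/\rho$. ∎
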